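\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newcommand{\E}{{\bf E}}
\newcommand{\MRT}{\mathrm{MRT}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\LARGE\bf The Power of Two Choices with Small Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose each job must join one of $d\ge2$ randomly chosen servers in a large system with load $\lambda$. With exponential job sizes and no information about them, the mean response time is of order $L=\ln\frac1{1-\lambda}$ as $\lambda\to1$. We determine how far advice about job sizes can reduce this. For every size distribution with finite variance and every kind of per-job advice, exact or noisy, a one-line recursion gives the optimal mean response time over all preemptive policies, in the limit of many servers. The answer is tight up to factors that depend only on $d$ and the size distribution. It implies that one bit, the parity of $\lfloor\log_2(\text{size})\rfloor$, is as good as the exact size, up to such a factor. The usual ``short or long'' bit is weaker: for exponential sizes the best threshold gives $\Theta(\sqrt L)$, while the parity bit gives $\Theta(\log L)$. The $\sqrt L$ bound survives a predictor that misses 99\% of the long jobs, but any fixed rate of calling short jobs long brings the optimum back to $\Theta(L)$.
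\end{abstract}

\section{Introduction}
\subsection{Motivation}

Mitzenmacher \cite{small} asked what a queueing system can do with one bit of advice about the size of each job. For a single queue he derived formulas for threshold schemes. For many queues under the power of two choices, he gave mean-field equations for one priority rule and solved them numerically. He offered this as a step toward an open problem: understanding the power of two choices when servers schedule by job size.

The baseline for this problem is classical. Write $L=\ln\frac1{1-\lambda}$. With exponential sizes, joining the shortest of $d$ queues gives mean response time about $L/\ln d$ in a large, heavily loaded system \cite{two,vdk}. Joining the least loaded of $d$ First In First Out (FIFO) queues changes only the constant \cite{ll,crit}. Size-based scheduling in this model has been studied by simulation \cite{super}. We know of no published analysis that goes below order $L$ for fixed $d$. More is known for a single server, where one bit can match the heavy-traffic order of Shortest Remaining Processing Time (SRPT) under suitable assumptions \cite{chen,spd}.

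Here we find the order of the optimal mean response time under the power of $d$ choices, for arbitrary advice. Sizes have finite variance, servers may preempt, and the number of servers goes to infinity at each fixed load. Constants may depend on $d$ and the size distribution, but not on the advice or the load. We show the following.
\begin{itemize}
\item The optimum is, up to constants, the number of steps taken by a simple recursion defined from the joint law of one job's size and advice (Theorem~\ref{thm:main}).
\item One fixed bit is as good as any advice, including the exact size, up to constants (Corollary~\ref{cor:parity}). A threshold bit can be much worse, though still far better than nothing. Table~\ref{tab} gives examples.
\item For exponential sizes, the two kinds of prediction error have very different costs. Missing long jobs does little harm, while a fixed rate of false alarms removes the asymptotic gain (Corollary~\ref{cor:noise}).
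\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
Sizes & No advice & Best threshold bit & Parity bit, or exact size\\ \hline\hline
Exponential & $L$ & $\sqrt L$ & $\log L$\\ \hline
Weibull, $\Pr(S>x)=e^{-\sqrt{2x}}$ & $L/\log L$ & $(L/\log^2L)^{1/3}$ & $\log\log L$\\ \hline
Pareto, index above 2 & $\log L$ & $\log\log L$ & $\log^*L$\\ \hline
\end{tabular}
\caption{Order of the optimal mean response time as $\lambda\to1$, for fixed $d\ge2$.}
\label{tab}
\end{table}

The reason advice helps is as follows. A typical server can be idle only a fraction $e^{-L}$ of the time. It is offered jobs at a bounded rate, so it must hold enough work to outlast a gap of length about $L$ in its arrivals. Response time is determined by the number of jobs held, so this safety stock is best kept in a few jobs that are reliably large. Such jobs are rare and slow to replace. They must therefore be shielded by a smaller stock of more common jobs, and so on. The recursion counts the jobs in this hierarchy.

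Logarithmic safety stocks are a familiar device in heavy-traffic control \cite{bw}. Splitting the workload by a threshold on the state of each job, as our lower bound does, is standard in the analysis of the Gittins policy \cite{gittins}. The parity bit is useful because it combines with attained service to give a lower bound on a job's size; estimates that improve during service are also known to help on one machine \cite{late}. Our upper bound does not assume that the queues are asymptotically independent, a property established in \cite{blp} only for particular policies. We instead bound each server by processes that are independent by construction.

\section{Multiple Queues and General Advice}

\subsection{Notation and Model}

There are $n$ unit-speed servers, initially empty. Jobs arrive as a Poisson process of rate $\lambda n$, where $0<\lambda<1$. We write $\epsilon=1-\lambda=e^{-L}$. Each job carries an independent copy of a pair $(S,Z)$. The size $S>0$ has distribution $F$, with $\E[S]=1$ and $\E[S^2]<\infty$. The advice $Z$ is a real random variable, and the joint law is arbitrary. Constant $Z$ means no advice, and $Z=S$ means exact sizes.

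Each job has $d\ge2$ independent, uniformly random choices of server. It is sent at once to one of them and stays there. A policy sees the advice and the service each job has received, and sees when a job finishes, but has no other information about sizes. It may know $\lambda$ and the law of $(S,Z)$. It may preempt, share a server among jobs, idle, and randomize. A policy is \emph{local} if each job is routed using only the states of its choices, and each server schedules using only its own history.

Let $N(t)$ be the number of jobs in the system. In view of Little's law, we define the mean response time as
\[
\MRT_n=\limsup_{t\to\infty}\frac1{\lambda nt}\int_0^t\E[N(s)]\,ds .
\]
Let $\OPT$ be the infimum of $\limsup_{n\to\infty}\MRT_n$ over all policies.

\subsection{The Main Theorem}

A \emph{test} is a measurable function $\tau$ from advice values to $[0,\infty]$. To apply it, we run a job until it finishes or has received $\tau(Z)$ units of service. The job \emph{survives} if its \emph{remainder} $R=(S-\tau(Z))^+$ is positive. Let
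\[
p(\tau)=\Pr(R>0),\qquad r(\tau)=-\ln\E[e^{-R}\mid R>0].
\]
Thus $e^{-r(\tau)}$ is the chance that a survivor can be finished before the next point of a Poisson process of rate one. The \emph{profile} of the advice is
\[
\psi(u)=\sup\{r(\tau):p(\tau)\ge e^{-u}\},\qquad u\ge0 .
\]
It is nondecreasing. The test $\tau=0$ gives $\psi\ge r_0$, where $r_0=-\ln\E[e^{-S}]\in(0,1]$. Jensen's inequality gives $\psi(u)\le e^u$.

For a positive nondecreasing function $\chi$, let $K[\chi]$ be the number of steps that the recursion
\[
u\ \longmapsto\ u+\chi(u)
\]
takes to reach a value of at least $L$, starting from $0$. Put $K=K[\psi]$.

\begin{theorem}\label{thm:main}
Fix $d\ge2$ and a size distribution $F$ with mean one and finite variance. There are constants $c,C>0$, depending only on $d$ and $F$, such that the following hold for all advice $Z$ and all $\lambda\in(0,1)$.
\begin{enumerate}
\item[(a)] Every policy has $\MRT_n\ge cK$ for every $n$.
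\item[(b)] Some local policy, which does not depend on $n$, has $\limsup_{n\to\infty}\MRT_n\le CK$.
\end{enumerate}
In particular, $\OPT=\Theta(K)$.
\end{theorem}

For example, exponential sizes without advice have $\psi=\ln2$ and $K=\lceil\log_2(1/\epsilon)\rceil$, which is the classical answer. Two facts about the recursion will be useful.

\begin{lemma}\label{lem:K}
Let $\chi\ge r_0$ and $\chi'>0$ be nondecreasing.
\begin{enumerate}
\item[(a)] $K[\chi]\ge\int_0^L du/\chi(u)$.
\item[(b)] If $\chi'(u)\le C\chi(u+1)$ for all $u$, then $K[\chi]\le(\lceil1/r_0\rceil+\lceil C\rceil)K[\chi']$.
\end{enumerate}
\end{lemma}
\begin{proof}
The integral over any one step is at most one, which gives (a). For (b), start the recursion for $\chi$ at or above $u$. After $\lceil1/r_0\rceil$ steps it is at least $u+1$, and the next $\lceil C\rceil$ steps add at least $\chi'(u)$.
\end{proof}

\subsection{A Lower Bound from Conservation of Work}

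We prove Theorem~\ref{thm:main}(a). Fix $n$ and a policy with $\MRT_n<\infty$. There are times $t_k\to\infty$ at which $\E[N(t_k)]$ stays bounded. For any $y$, the unfinished work at time $t_k$ is at most $yN(t_k)$ plus the sum of $(S-y)^+$ over all arrivals so far. Its mean is therefore $o(t_k)$. So the expected fraction of capacity unused during $[0,t_k]$ tends to $\epsilon$. In particular $\MRT_n\ge1$.

For a quantity $f$ attached to each server, let $\langle f\rangle$ be the upper limit, as $k\to\infty$, of $\E[f]$ averaged over the servers and over $[0,t_k]$.

Fix a test $\tau$. Let $W$ be the sum of $(\min(S,\tau(Z))-a)^+$ over the jobs at a server, where $a$ is the service a job has received. Between arrivals, $W$ falls at rate $1-v$, where $v$ is the capacity that is unused or spent on remainders. We have $\langle v\rangle\le\epsilon+\E[R]$.

Let $f=e^{-2dW}\le1$. Between arrivals, $f$ grows at rate at least $2df-2dv$. The server is among an arriving job's choices at rate at most $d$, and each time $f$ drops by at most $f$. Thus $f$ has drift at least $df-2dv$. Since $f$ is bounded,
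\begin{equation}\label{eq:cons}
\langle e^{-2dW}\rangle\le2(\epsilon+\E[R]).
\end{equation}

Define the \emph{value} of an unfinished job with advice $z$ and attained service $a$ as
\[
\phi(z,a)=-\ln\E[e^{-(S-a)}\mid Z=z,\ S>a].
\]
This is right-continuous in $a$. For an integer $u\in[0,L]$, take the test
\[
\tau(z)=\inf\{a:\phi(z,a)>\psi(u)+1\},
\]
with $\inf\emptyset=\infty$. Its survivors have value at least $\psi(u)+1$, so the definition of $\psi$ forces $p(\tau)<e^{-u}$. By the Cauchy--Schwarz inequality, $\E[R]\le\E[S^2]^{1/2}e^{-u/2}$.

Let $P_u$ be the total value of those jobs at the server whose value is at most $\psi(u)+1$. They include all jobs that contribute to $W$. The history seen by the policy constrains the size of an unfinished job only through $Z=z$ and $S>a$. Given that history, the sizes of the unfinished jobs are thus independent, with these conditional laws. So the conditional mean of $e^{-W}$ is at least $e^{-P_u}$. Jensen's inequality and \eqref{eq:cons} give
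\[
\langle e^{-2dP_u}\rangle\le C_0e^{-u/2},\qquad C_0=2+2\E[S^2]^{1/2}.
\]
By Markov's inequality, $\langle\ind\{P_u\le u/(8d)\}\rangle\le C_0e^{-u/4}$. Choose an integer $u_0$ such that these bounds sum to at most $1/2$ over $u\ge u_0$. Then, with limiting frequency at least $1/2$, a server satisfies
\begin{equation}\label{eq:stock}
P_u>u/(8d)\quad\text{for all integers }u\in[u_0,L].
\end{equation}

Consider a server that satisfies \eqref{eq:stock} and holds $N$ jobs, with values $\phi_1\le\dots\le\phi_N$. Put $y_j=u_0+1+8d(\phi_1+\dots+\phi_j)$. If $y_j\le L$, then \eqref{eq:stock} with $u=\lfloor y_j\rfloor$ gives $P_u>\phi_1+\dots+\phi_j$. Hence $j<N$ and $\phi_{j+1}\le\psi(y_j)+1$, so
\[
y_{j+1}\le y_j+8d(1+1/r_0)\,\psi(y_j).
\]
The sequence $y_j$ therefore passes $L$ within $N$ such steps. The recursion for $\psi$ reaches $y_0$ in a constant number of steps, and matches each of these steps with a constant number of its own. So $K\le C'(1+N)$ for a constant $C'$. It follows that $\MRT_n\ge(K/C'-1)/2$. Together with $\MRT_n\ge1$, this gives $\MRT_n\ge K/(3C')$. \qed

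\section{Analysis of a Reserve Scheme}

We now prove Theorem~\ref{thm:main}(b). If $\lambda<0.99$, sending every job to its first choice and using processor sharing gives $\MRT_n\le100$. So we assume $\lambda\ge0.99$. In this section a \emph{constant} depends only on $F$, and a bar denotes an average over the servers.

\subsection{The policy}

Let $u_1=1$ and $u_{j+1}=\max(2u_j,\psi(u_j))$, and let $J$ be the last index with $u_J<L$. Note that $\sum_je^{-u_j}<0.53$. For $1\le j\le J$, choose a test $\tau_j$ and a batch size $N_j$ with
\[
p(\tau_j)\ge e^{-u_j},\qquad r(\tau_j)\ge\psi(u_j)/2,\qquad N_j=\lceil Bu_{j+1}/\psi(u_j)\rceil .
\]
The constant $B\ge1$, and an integer constant $m$, are fixed in Section~\ref{sec:stores}. Also fix $b\ge1$ with $\E[(S+1)\ind\{S>b\}]\le0.01$.

Each server has a FIFO \emph{main queue}, a FIFO \emph{side queue}, and $J$ \emph{stores}. Let $Q_i$ be the number of jobs in the main queue of server $i$, including the one in service. Each arriving job is independently given type $j$ with probability $e^{-u_j}/100$, for $1\le j\le J$. Otherwise it is \emph{ordinary}.
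\begin{itemize}
\item An ordinary job compares its first two choices and joins the main queue with the smaller value of $\max(Q_i,m)$, breaking ties at random. Its advice is ignored. If it is unfinished after $b$ units of service, it \emph{overflows} to the back of the side queue, where it is later completed.
\item A job of type $j$ joins the back of the side queue at its first choice, and is given the test $\tau_j$ there. If it survives, it enters store $j$.
\item Store $j$ consists of its $2N_j$ most recent entrants, finished or not. An unfinished job that is pushed out is \emph{evicted} to the front of the side queue and completed. The entrants are grouped into consecutive \emph{batches} of $N_j$. The latest full batch is the \emph{current} one.
\item If the main and side queues are both nonempty, they are served at rates $0.9$ and $0.1$. If only one is nonempty, it is served at rate one. If both are empty, the server works on the current batch of the lowest-numbered store in which that batch is unfinished. If there is no such store, it idles.
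\end{itemize}

\begin{lemma}\label{lem:size}
$J\le2K$ and $\sum_jN_j\le16BK$.
\end{lemma}
\begin{proof}
A step of the recursion from a point at most $u_j$ ends at or below $u_j+\psi(u_j)\le u_{j+2}$. So $u_{2K+1}\ge L$, and $J\le2K$.

Suppose the recursion visits $(u_j/2,u_j]$ exactly $k_j$ times. Its steps from points at most $u_j$ have length at most $\psi(u_j)$, so $u_j/\psi(u_j)\le2(k_j+1)$. These intervals are disjoint and lie below $L$, so $\sum_ju_j/\psi(u_j)\le2(K+J)\le6K$. Finally, $N_j\le1+B+2Bu_j/\psi(u_j)$.
\end{proof}

The stores thus hold $O(K)$ jobs by design, and the main task is to bound the main queues. We show that when they are long on average, the short ones receive extra jobs and rarely run empty. The stores then cover nearly all the remaining gaps, so the system loses work.

\subsection{The main and side queues}

Let $\lambda_0\ge0.98$ be the rate of ordinary jobs per server. Server $i$ receives them at rate $\lambda_0w_i$. Here $w_i$ is the fraction of servers whose value of $\max(Q,m)$ is at least that of server $i$, plus the fraction whose value is strictly greater. The $w_i$ lie in $[0,2]$, have average one, and are nonincreasing in $Q_i$. Moreover,
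\begin{equation}\label{eq:w}
\begin{aligned}
w_i&\le1/2&&\text{if }Q_i>4\bar Q+m,\\
w_i&\ge6/5&&\text{if $Q_i\le m$ and at least $n/5$ servers have $Q>m$.}
\end{aligned}
\end{equation}
Let $\ell=200b$, and call $[k\ell,(k+1)\ell)$ \emph{block} $k$. Values at a block boundary are taken just before it. A block is \emph{crowded} if at least $n/5$ servers have $Q>m$ throughout it.

We build the system from the following independent \emph{inputs} at each server $i$.
\begin{enumerate}
\item A Poisson process of intensity $\lambda_0$ on $[0,\infty)\times[0,2]$. A point $(t,y)$ is an ordinary arrival if $y\le w_i(t-)$.
\item For each block $k$, independent sizes $S_{k,1},S_{k,2},\dots$ drawn from $F$. They are given in order to the ordinary jobs that start service in that block.
\item For each $j$, the Poisson stream of type $j$ jobs with their pairs $(S,Z)$.
\end{enumerate}
This has the correct law, since nothing depends on the size of an ordinary job before it starts.

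For server $i$ and block $k$, let $A_{i,k}(y)$ count the points of the first input with second coordinate at most $y$. Let $\nu_{i,k}$ be the least $l$ with $\sum_{a\le l}\min(S_{k,a},b)>\ell$. Let $D_{i,k}$ be the greatest $l$ for which this sum is at most $0.9\ell-2b$. During the block, at most $\nu_{i,k}$ jobs start in the main queue and at most $\nu_{i,k}$ leave it. If that queue is never empty, at least $D_{i,k}$ leave it. The variable $\nu$ is a renewal count, so it has an exponential moment. Since $0.99\le\E[\min(S,b)]\le1$, Wald's identity gives
\begin{equation}\label{eq:wald}
\E[\nu]\le1.016\,\ell,\qquad \E[D]\ge0.8\,\ell .
\end{equation}

Call a nonnegative family $U_{i,k}$ \emph{tame} if $U_{i,k}$ depends only on the inputs of server $i$, and the whole family, for all $n$, is stochastically dominated by one variable whose mean is at most a constant. A sum of two tame families is tame. By the law of large numbers, $\bar U_k$ is then at most a constant with probability $1-o(1)$. Here and below, $o(1)$ refers to $n\to\infty$ and is uniform in $k$.

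We use Kingman's bound \cite{kingman}: the maximum of a random walk started at zero, with step mean $-\eta<0$ and step variance $\sigma^2$, has mean at most $\sigma^2/(2\eta)$. For independent, identically distributed pairs $(Y_l,\xi_l)$ with $Y\ge0$ and $\E[\xi]\le-2\eta$, it implies
\begin{equation}\label{eq:king}
\E\Big[\sup_{l\ge0}(Y_{l+1}+\xi_1+\dots+\xi_l)\Big]\le\E[Y]+\frac{\E[Y^2]+\mathrm{Var}(\xi)}{2\eta}.
\end{equation}
Indeed, the supremum is at most the maximum of the walk with steps $\xi+\eta$, plus $\sum_{l\ge0}(Y_{l+1}-\eta l)^+$.

When accounting for work, we regard a survivor as entering its store on arrival. Any resulting eviction is then placed in the side queue directly behind the survivor's test. This changes no service, because tests finish in arrival order and the stores are served only when the side queue is empty. Let $V_i$ be the work in the side queue under this convention.

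\begin{lemma}\label{lem:side}
There is a tame family $U_{i,k}$ that bounds, throughout block $k$, the sum of $V_i$, the number of jobs in the side queue, and the remaining size of the job at the head of the main queue.
\end{lemma}
\begin{proof}
The side queue receives tests, evictions and overflows. Enlarge each eviction to the job's full remainder and each overflow to the job's full size, and then add one to every piece. Let $P^1_k$ and $P^2_k$ be the resulting totals for the tests and the evictions in block $k$. The total for overflows of jobs that start in block $k$ is at most
\[
P^3_k=\sum_{a\le\nu_{i,k}}(S_{k,a}+1)\ind\{S_{k,a}>b\}.
\]
These overflows occur in block $k$ or $k+1$.

Add to the inputs $2N_j$ fictitious independent remainders, to be evicted by the first entrants of store $j$. The evictions are then compound Poisson. So each of the three sequences $P^a_k$ is independent and identically distributed in $k$, with mean at most $0.02\ell$. Their second moments are at most a constant. For $P^3$ this follows from Wald's identity, as the sum has at most $201$ nonzero terms.

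Feed the enlarged pieces to a FIFO queue of speed $0.1$. Its workload during block $k$ is at most
\[
0.3\,\ell+\sum_{a=1}^3\ \max_{0\le l\le k+1}\ \sum_{k'=l}^k\big(P^a_{k'}-\ell/30\big),
\]
which is tame by Kingman's bound. This workload bounds $V_i$. Every piece leaves the real side queue no later than it leaves this queue, where it has size at least one. So the workload plus one bounds the number of jobs in the side queue. Finally, the head of the main queue has size at most $b+P^3_k+P^3_{k-1}$, where $P^3_{-1}=0$.
\end{proof}

Define the \emph{active work} $\omega_i$ as the number of unstarted jobs in the main queue, plus the remaining size of its head, plus $V_i$. During block $k$ we have $Q_i-1\le\omega_i\le Q_i+U_{i,k}$.

\begin{lemma}\label{lem:crowd}
There is a constant $C_1$ such that, with probability $1-o(1)$, both of the following hold: $\bar\omega((k+1)\ell)\le\bar\omega(k\ell)+C_1$, and if $\bar\omega(k\ell)\ge C_1$ then block $k$ is crowded.
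\end{lemma}
\begin{proof}
The first claim follows from $\omega_i((k+1)\ell)\le\omega_i(k\ell)+1+A_{i,k}(2)+U_{i,k+1}$.

For the second we may assume $k\ge1$. Fix $i$. Let $l<k$ be the last block containing a time $t$ with $Q_i(t)\le4\bar Q(t)+m$; block $0$ contains one. Let $n\hat A_{k'}$ be the total number of ordinary arrivals in block $k'$. These totals are independent Poisson variables with mean $\lambda_0n\ell$. By \eqref{eq:w},
\begin{align*}
Q_i(k\ell)&\le4\bar Q(t)+m+A_{i,l}(2)+\sum_{l<k'<k}\big(A_{i,k'}(\tfrac12)-D_{i,k'}\big),\\
\bar Q(t)&\le\bar Q(k\ell)+\bar\nu_l+\sum_{l<k'<k}\big(\bar\nu_{k'}-\hat A_{k'}\big).
\end{align*}
Hence $Q_i(k\ell)\le4\bar Q(k\ell)+m+G^1_i+4\bar G^2+4G^3$, where
\begin{align*}
G^1_i&=\max_{l<k}\Big(A_{i,l}(2)+\sum_{l<k'<k}\big(A_{i,k'}(\tfrac12)-D_{i,k'}+0.2\ell\big)\Big),\\
G^2_i&=\max_{l<k}\Big(\nu_{i,l}+\sum_{l<k'<k}(\nu_{i,k'}-1.02\ell)\Big),\qquad
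G^3=\max_{l<k}\sum_{l<k'<k}(0.97\ell-\hat A_{k'}).
\end{align*}
By \eqref{eq:wald} and \eqref{eq:king}, $G^1$ and $G^2$ are tame, and $\E[G^3]=O(1/n)$.

Let $\pi$ be the fraction of servers with $Q_i(k\ell)>m+\nu_{i,k}$. These servers have $Q_i>m$ throughout block $k$. Bound their queues as above, and the other queues by $m+\nu_{i,k}$. With probability $1-o(1)$ this gives $\bar Q(k\ell)\le4\pi\bar Q(k\ell)+C'$ for a constant $C'$. So $\pi\ge1/5$ if $\bar Q(k\ell)\ge5C'$. The claim follows, since $\bar Q(k\ell)\ge\bar\omega(k\ell)-\bar U_k$.
\end{proof}

\subsection{The stores}\label{sec:stores}

Fix one server. Say that it is \emph{$j$-dry} if its main and side queues are empty and none of the stores $1,\dots,j$ has an unfinished current batch. It is idle exactly when it is $J$-dry. For each starting time $s$, we define indicators $\iota_j^s(t)$, $t\ge s$, that bound the dry times using only this server's inputs.

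Set $Y_k=0$ for the first block $k$ that begins at or after $s$, and from then on let
\[
Y_{k+1}=\big(\min(Y_k+A_k(\tfrac65),m)-\nu_k\big)^+ .
\]
Let $\iota^s_0=1$ before that first block, and during every block with $Y_k\le\nu_k$. Let $\iota_0^s=0$ otherwise.

For $j\ge1$, say that store $j$ \emph{covers} time $t$ if it has a current batch at time $t$, that batch arrived entirely after $s$, and the sum of its remainders exceeds $\int_{t'}^t\iota^s_{j-1}$, where $t'$ is the time at which the batch became full. Let $\iota_j^s(t)=0$ in that case, and $\iota_j^s(t)=\iota_{j-1}^s(t)$ otherwise. Put $I_j(s,t)=\int_s^t\iota_j^s$. These indicators have two properties.
\begin{enumerate}
\item[(P1)] If $s\le s'\le t$, then $\iota_j^s(t)\le\iota_j^{s'}(t)$. In particular $I_j(s,t)\le I_j(s,s')+I_j(s',t)$.
\item[(P2)] Suppose $s<t$ are block boundaries and all blocks between them are crowded. Then $\iota_j^s=1$ at all times in $[s,t)$ at which the server is $j$-dry.
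\end{enumerate}
Property (P1) follows from the monotonicity of the recursion for $Y$ and induction on $j$. For (P2), use \eqref{eq:w}: in a crowded block, either all $A_k(\frac65)$ points are accepted or $Q$ exceeds $m$ at some time. Hence $Q(k\ell)\ge Y_k$ by induction on $k$, and the main queue can be empty in block $k$ only if $Y_k\le\nu_k$. This is the case $j=0$. The induction step holds because a batch in store $j$ is served only after it becomes full, and only while the server is $(j-1)$-dry.

Let $\lambda_j$ be the arrival rate of type $j$ survivors, so that $e^{-2u_j}/200\le\lambda_j\le1$. Let $\mathcal G_s$ be generated by the first two inputs in all blocks that begin before $s$, and the third input up to time $s$. Then $I_j(s,t)$ is $\mathcal G_t$-measurable. Define
\[
H=7200B/r_0,\qquad h_j=He^{4u_{j+1}}\quad(0\le j\le J).
\]
Since $N_j\le3Bu_j/r_0$, we have
\begin{equation}\label{eq:delta}
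\delta_j:=\frac{12N_j}{\lambda_jh_{j-1}}\le u_je^{-2u_j}\le\tfrac12e^{-u_j}.
\end{equation}
The important feature of the next lemma is that $\theta$ does not shrink as $j$ grows.

\begin{lemma}\label{lem:dry}
There are constants $\theta\in(0,1]$, $B$ and $m$, with $\theta H\ge6$, such that for $0\le j\le J$ and $s\le t$,
\[
\E\big[e^{\theta I_j(s,t)}\mid\mathcal G_s\big]\le8e^{3(t-s)/h_j}.
\]
\end{lemma}
\begin{proof}
We first choose the constants. Since $\E[A(\frac65)]\ge1.17\ell>\E[\nu]$, there are constants $\alpha>0$ and $\delta\in(0,1)$ with $\E[e^{\alpha(\nu-A(6/5))}]\le1-\delta$ and $c_0:=\E[e^{\alpha\nu}]<\infty$. Choose $\theta\in(0,1]$ with $2c_0(e^{\theta\ell}-1)\le\delta$.

Let $a_j=\E[e^{-\theta\Sigma}]$, where $\Sigma$ is the sum of the remainders in a batch of store $j$. By Jensen's inequality, $a_j\le e^{-\theta N_jr(\tau_j)}\le e^{-\theta Bu_{j+1}/2}$. As $H$ is linear in $B$, a large constant $B$ gives $\theta H\ge6$ and
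\begin{equation}\label{eq:a}
128\,a_jh_j\le\tfrac12e^{-u_j}\quad\text{for all }j\ge1 .
\end{equation}

Let $M_j=4\exp(e^{-u_1}+\dots+e^{-u_j})\le8$. We prove by induction that, for all $s$,
\begin{equation}\label{eq:ind}
\E\big[e^{\theta I_j(s,s+h_j)}\mid\mathcal G_s\big]\le M_j .
\end{equation}
By (P1) and repeated conditioning, the corresponding bound for an interval of length $x$ is then $M_j^{\lceil x/h_j\rceil}\le M_je^{3x/h_j}$, which gives the lemma.

\emph{The case $j=0$.} Let $f(y)=1+e^{-\alpha y}\in[1,2]$. We have $\Pr(\nu\ge y)\le c_0e^{-\alpha y}$ and
\[
e^{-\alpha Y_{k+1}}\le e^{-\alpha(Y_k+A_k(6/5)-\nu_k)}+e^{-\alpha(m-\nu_k)}.
\]
Therefore
\begin{align*}
\E\big[e^{\theta\ell\ind\{Y_k\le\nu_k\}}f(Y_{k+1})\mid Y_k=y\big]
&\le1+(1-\delta)e^{-\alpha y}+c_0e^{-\alpha m}+2c_0(e^{\theta\ell}-1)e^{-\alpha y}\\
&\le(1+c_0e^{-\alpha m})f(y).
\end{align*}
The initial partial block costs a factor of at most $e^{\theta\ell}\le3/2$. So the left side of \eqref{eq:ind} is at most $3(1+c_0e^{-\alpha m})^{1+h_0/\ell}$. Since $h_0=He^4$ is a constant, this is at most $4$ for a large constant $m$.

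\emph{The induction step.} Let $t_0=s$, and let $t_1<t_2<\cdots$ be the times at which the batches of store $j$ that arrive entirely after $s$ become full. Let $\Sigma_k$ be the sum of the remainders in the $k$th of these batches. Put $\xi_k=t_{k+1}-t_k$ and $\kappa=\#\{k\ge1:t_k<s+h_j\}$. By (P1),
\[
I_j(s,s+h_j)\le I_{j-1}(t_0,t_1)+\sum_{k=1}^{\kappa}\big(I_{j-1}(t_k,t_{k+1})-\Sigma_k\big)^+ .
\]
The type $j$ stream is independent of the inputs that determine $I_{j-1}$. Condition on that stream, use $e^{x^+}\le1+e^x$, and apply the induction hypothesis on the successive intervals. Then average over the $\Sigma_k$, which are independent of each other, of the times $t_k$, and of $\mathcal G_s$. With $g(x)=M_{j-1}e^{3x/h_{j-1}}$, the left side of \eqref{eq:ind} is at most
\begin{equation}\label{eq:prod}
\E\Big[g(\xi_0)\prod_{k=1}^{\kappa}\big(1+a_jg(\xi_k)\big)\ \Big|\ \mathcal G_s\Big].
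\end{equation}
Given $\mathcal G_s$, the $\xi_k$ are independent, and each is a sum of between $1$ and $2N_j$ exponentials of rate $\lambda_j$. By \eqref{eq:delta},
\[
\E[g(\xi_k)\mid\mathcal G_s]\le M_{j-1}\Big(1-\frac3{\lambda_jh_{j-1}}\Big)^{-2N_j}\le M_{j-1}e^{\delta_j}\le16 .
\]
Put $\beta=64a_j\le1$. Since $\lambda_j\le1$, we have $\E[\min(\xi_k,1)]\ge1/2$ for $k\ge1$, and so
\[
\E\big[(1+a_jg(\xi_k))e^{-\beta\min(\xi_k,1)}\big]\le16a_j+1-\beta/4=1 .
\]
The partial products of these factors form a nonnegative supermartingale. Also $\kappa$ is a stopping time, and $\sum_{k=1}^{\kappa}\min(\xi_k,1)\le h_j+1\le2h_j$. Hence \eqref{eq:prod} is at most $M_{j-1}\exp(\delta_j+128a_jh_j)$. By \eqref{eq:delta} and \eqref{eq:a}, this is at most $M_j$.
\end{proof}

Jensen's inequality now gives
\begin{equation}\label{eq:mean}
\E[I_j(s,t)]\le\frac3\theta\Big(1+\frac{t-s}{h_j}\Big).
\end{equation}

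\subsection{The whole system}

Let $X_i$ be $\omega_i$ plus the unfinished work in the stores of server $i$. It falls at rate one unless the server is idle. It jumps by $1$ when an ordinary job arrives, by $S-1$ when an ordinary job starts, and by $S$ when any other job arrives.

\begin{lemma}\label{lem:drift}
Fix an integer $k'\ge1$, and let $s=k\ell$ and $t=(k+k')\ell$. With probability $1-o(1)$, if all blocks between $s$ and $t$ are crowded, then
\[
\bar\omega(t)\le\bar\omega(s)+10J/\theta-\epsilon(t-s)/2 .
\]
\end{lemma}
\begin{proof}
Let $\Gamma_i$ be the sum of the jumps of $X_i$ in $[s,t)$. Then $\bar\Gamma$ has mean $\lambda(t-s)$ and variance $O(1/n)$, because the total arrival streams are Poisson and the jumps $S-1$ are martingale differences.

Let $R_i(t)$ be the sum of the full remainders of all members of the stores at time $t$. Its mean is nondecreasing in $t$, and its variance is bounded in $t$. The unfinished work in the stores is $R_i(t)$ less the service their members have received there. Therefore
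\[
\omega_i(t)-\omega_i(s)\le\Gamma_i-(t-s)-\big(R_i(t)-R_i(s)\big)+\Lambda_i ,
\]
where $\Lambda_i$ is the idle time in $[s,t)$, plus the service given in the stores during $[s,t)$ to jobs that are members at time $t$.

Let $s_j$ be the arrival time of the $2N_j$th most recent type $j$ survivor in $[s,t)$, or $s$ if there are fewer. By (P1) and (P2), if the blocks are crowded then
\[
\Lambda_i\le\Lambda_i^*:=I_J(s,t)+\sum_{j=1}^JI_{j-1}(s_j,t).
\]
The time $s_j$ is independent of the process $I_{j-1}$, and $\E[t-s_j]\le2N_j/\lambda_j\le h_{j-1}$. Also $h_J\ge H/\epsilon$, since $u_{J+1}\ge L$. So \eqref{eq:mean} gives $\E[\Lambda_i^*]\le9J/\theta+\epsilon(t-s)/2$.

The variables $\Lambda_i^*\le(J+1)(t-s)$ and $R_i(t)-R_i(s)$ depend only on the inputs of server $i$. Their averages over the servers thus have variance $O(1/n)$, uniformly in $k$. The lemma follows from Chebyshev's inequality.
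\end{proof}

To turn a bound in probability into a bound on the mean, we need a crude estimate, which may depend on $\lambda$ and the advice. Let $\mathrm{Av}[\,\cdot\,]$ denote the upper limit, as $k'\to\infty$, of an expectation averaged over the servers and the blocks $k<k'$.

\begin{lemma}\label{lem:ui}
$\sup_n\mathrm{Av}[(X_i(k\ell)-M)^+]$ is finite for $M=0$ and tends to zero as $M\to\infty$.
\end{lemma}
\begin{proof}
Write $X=X_i(k\ell)$, and let $\Delta$ be the change of $X_i$ over block $k$. Then $|\Delta|\le\Xi$, where $\Xi$ is the sum of $\ell+A_{i,k}(2)+\sum_{a\le\nu_{i,k}}(S_{k,a}+1)$ and the sizes of the non-ordinary arrivals in the block. The law of $\Xi$ does not depend on $i$, $k$ or $n$, and has a finite second moment. For $t$ in the block,
\[
|X-Q_i(t)|\le\Upsilon:=1+U_{i,k}+R_i(k\ell)+A_{i,k}(2)+\nu_{i,k}.
\]
The variables $\Upsilon$ are uniformly integrable.

Let $f(x)=((x-M)^+)^2/2$. Then $f(X+\Delta)\le f(X)+f'(X)\Delta+\Xi^2\ind\{X+\Xi>M\}$, and
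\[
\E[f'(X)\Delta]=\E\Big[f'(X)\int_{k\ell}^{(k+1)\ell}\big(-\epsilon+\lambda_0(w_i(t)-1)+\ind\{i\text{ is idle at }t\}\big)\,dt\Big].
\]
In the last two terms of the integrand, replace $f'(X)$ by $f'(Q_i(t))$. Each replacement costs at most $\Upsilon\ind\{X+\Upsilon>M\}$ per unit time. The idle term then vanishes. The other has a nonpositive sum over $i$, because the $w_i$ are nonincreasing in $Q_i$ and have average one. Summing over the blocks from the empty state gives
\[
\epsilon\ell\,\mathrm{Av}[(X-M)^+]\le\mathrm{Av}\big[(2\ell\Upsilon+\Xi^2)\ind\{X+\Upsilon+\Xi>M\}\big].
\]
Taking $M=0$ proves the first claim. The event on the right therefore has average probability $O(1/M)$, uniformly in $n$. The second claim follows by uniform integrability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix $M$, and choose $k'$ with $\epsilon k'\ell/2>M+10J/\theta$. With probability $1-o(1)$, the conclusions of Lemmas~\ref{lem:crowd} and~\ref{lem:drift} hold for all blocks, and all runs of blocks, between $k\ell$ and $(k+k')\ell$. Suppose they do, and that $\bar\omega(k\ell)\le M$.

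These blocks cannot all be crowded, since $\bar\omega$ would become negative. So one of them starts with $\bar\omega<C_1$. At the end of the last such block $\bar\omega\le2C_1$, and the blocks after it are crowded. Hence $\bar\omega((k+k')\ell)\le C_2J$, where $C_2=2C_1+10/\theta$. We have shown that
\[
\Pr\big(\bar\omega((k+k')\ell)>C_2J\big)\le\Pr\big(\bar\omega(k\ell)>M\big)+o(1).
\]
Average over $k$, and let $n\to\infty$ and then $M\to\infty$. Since $\omega_i\le X_i$, Lemma~\ref{lem:ui} gives $\mathrm{Av}[\ind\{\bar\omega(k\ell)>C_2J\}]\to0$ as $n\to\infty$. For every $M$,
\[
\bar\omega\le C_2J+M\ind\{\bar\omega>C_2J\}+(\bar X-M)^+ .
\]
A second use of Lemma~\ref{lem:ui} gives $\limsup_n\mathrm{Av}[\omega_i(k\ell)]\le C_2J$.

During block $k$, server $i$ holds at most $\omega_i(k\ell)+1+A_{i,k}(2)+U_{i,k}+2\sum_jN_j$ jobs. By Lemma~\ref{lem:size}, $\limsup_n\MRT_n\le CK$.
\end{proof}

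\section{One-Bit Advice and Threshold Schemes}

It remains to compute profiles. Asymptotic statements from here on refer to $\lambda\to1$.

\subsection{The parity bit}

Let $x(u)=\sup\{x:\Pr(S\ge x)\ge e^{-u}\}$. If $p(\tau)\ge e^{-u}$, then a fraction at least $1-1/e$ of the survivors have $S\le x(u+1)$. So every profile satisfies
\begin{equation}\label{eq:quant}
\psi(u)\le x(u+1)+1 .
\end{equation}
One bit comes close to this bound, even when it is computed from a rough estimate of the size.

\begin{corollary}\label{cor:parity}
Let $F$ have finite variance, and let $\hat S$ be an estimate with $S/\mu\le\hat S\le\mu S$, where $\mu\ge1$. Put $\gamma=2\mu^2$. With the advice $Z=\lfloor\log_\gamma\hat S\rfloor\bmod2$, the optimum is $\Theta(K[1+x])$ at every load, as it is with exact sizes. The constants depend only on $d$, $F$ and $\mu$.
\end{corollary}
\begin{proof}
Say that a job has class $k$ if $\gamma^k\le\hat S<\gamma^{k+1}$. Jobs of class at most $k-2$ have $S<\mu\gamma^{k-1}$, and jobs of class at least $k$ have $S\ge2\mu\gamma^{k-1}$.

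Given $u$ with $x(u)>0$, choose $k$ with $\gamma^k\le x(u)/\mu<\gamma^{k+1}$. Test a job for time $\mu\gamma^{k-1}$ if $Z\equiv k\pmod2$, and for time $\mu\gamma^k$ otherwise. The survivors are exactly the jobs of class at least $k$, which include all jobs with $S\ge x(u)$. Each has remainder at least $\mu\gamma^{k-1}\ge x(u)/\gamma^2$. Thus $\psi(u)\ge\max(r_0,x(u)/\gamma^2)$.

With exact sizes, letting just the jobs with $S\ge x(u)$ survive, untouched, gives $\psi(u)\ge\max(r_0,x(u))$. In both cases \eqref{eq:quant} and Lemma~\ref{lem:K}(b) give $K=\Theta(K[1+x])$.
\end{proof}

Our examples are the exponential and Weibull distributions used in \cite{small}, and the Pareto distribution $\Pr(S>x)=(1+x/(\alpha-1))^{-\alpha}$ with $\alpha>2$. For these, $x(u)$ equals $u$, $u^2/2$ and $(\alpha-1)(e^{u/\alpha}-1)$. The recursion then doubles, squares or exponentiates, up to constants. This gives $\log L$, $\log\log L$ and $\log^*L$, the last column of Table~\ref{tab}.

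\subsection{Thresholds with exponential sizes}

\begin{corollary}\label{cor:thr}
Let sizes be exponential, and let the advice tell which of $k$ intervals contains $S$, where $1\le k\le\ln L$. With the best choice of intervals, $\OPT=\Theta(kL^{1/k})$. In particular, the best single threshold gives $\Theta(\sqrt L)$.
\end{corollary}
\begin{proof}
Let the intervals have left endpoints $0=T_0<\dots<T_{k-1}$, and let $T(u)$ be the largest of these that is at most $u$. Letting just the jobs above $T(u)$ survive, untouched, shows that $\psi(u)\ge\max(\ln2,T(u))$. With $T_j=L^{j/k}$ for $j\ge1$, this gives $K=O(kL^{1/k})$.

Conversely, suppose $p(\tau)\ge e^{-u}$. A fraction at least $1-1/e$ of the survivors lie in intervals with $T_j\le u+1$. In such an interval the remainder is stochastically at most $T_j$ plus a unit exponential. Hence $\psi(u)\le T(u+1)+2$. The thresholds cut $[1,L+1]$ into pieces with endpoints $1=v_0\le\dots\le v_k=L+1$. By Lemma~\ref{lem:K}(a) and the inequality of arithmetic and geometric means,
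\[
K\ge\sum_{j<k}\frac{v_{j+1}-v_j}{3v_j}\ge\frac k3\big(L^{1/k}-1\big).
\]
This is $\Omega(kL^{1/k})$, since $L^{1/k}\ge e$.
\end{proof}

\subsection{Thresholds with heavy tails}

For general $F$, let $\psi_0$ be the profile without advice. Let $Z=\ind\{S>T\}$, and put
\[
u_T=-\ln\Pr(S>T),\qquad \chi(u)=\psi_0(u)+T\ind\{u\ge u_T\}.
\]
By either ignoring the bit or keeping just the long jobs, we get $\psi\ge\chi/2$.

Conversely, suppose $p(\tau)\ge e^{-u}$, and consider a label that holds at least half the survivors. Let $t$ be the value of $\tau$ on that label. If the label is $0$, these remainders are stochastically at most those of the constant test $t$. If it is $1$, then $u+1\ge u_T$, and they exceed those of the constant test $\max(t,T)$ by at most $T$. In both cases the constant test has survival probability at least $e^{-u-1}$. So $\psi(u)\le\chi(u+1)+1$, and $K=\Theta(K[\chi])$ by Lemma~\ref{lem:K}(b).

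Suppose now that $F$ has a nonincreasing hazard rate $h$. The constant test $t$ then satisfies
\[
e^{-1}\big(1-e^{-h(t+1)}\big)\le\E[e^{-R}\mid R>0]\le h(t).
\]

For the Weibull distribution, $h(x)=1/\sqrt{2x}$, so $\psi_0(u)=\Theta(\ln(2+u))$. Without advice, $K=\Theta(L/\log L)$. With a threshold, $T=u_T^2/2$. If $u_T>L/2$, then $K$ is still of order $L/\log L$. Otherwise
\[
K=\Theta\Big(1+\frac{u_T}{\ln(2+u_T)}+\frac L{u_T^2+\ln L}\Big).
\]
The minimum is $\Theta((L/\log^2L)^{1/3})$, attained when $u_T$ is of order $(L\log L)^{1/3}$.

For the Pareto distribution, $h(x)=\alpha/(\alpha-1+x)$, so $\psi_0(u)=\Theta(1+u)$. Without advice, $K=\Theta(\log L)$. With $T=L$, the recursion reaches $u_T=\Theta(\log L)$ in $O(\log\log L)$ steps and ends one step later. If $T\ge\sqrt L$, it needs $\Omega(\log\log L)$ steps to reach $\min(u_T,L)$. If $T<\sqrt L$, then $K=\Omega(\log L)$ by Lemma~\ref{lem:K}(a). This completes Table~\ref{tab}.

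\section{Adding Predictions}

We now apply the two error models of \cite{small} to a threshold bit, with exponential sizes. We use the following observation.
\begin{quote}
$(*)$ Suppose a fraction at least $1-1/e$ of the survivors have remainders whose density is $e^{-y}$ times a nonincreasing function of $y$. Those remainders are stochastically at most a unit exponential, so $r(\tau)\le\ln\frac2{1-1/e}<2$.
\end{quote}

\subsection{Misclassification}

Suppose a job with $S>T$ is labeled short with probability $q_1<1$, and a job with $S\le T$ is labeled long with probability $q_2\le1-q_1$. Put
\[
a=\ln\frac1{1-q_1},\qquad\beta=\ln\frac{1-q_1}{q_2}\in[0,\infty].
\]

\begin{corollary}\label{cor:noise}
For exponential sizes and the best threshold $T$, uniformly in $q_1$ and $q_2$,
\[
\OPT=\Theta\Big(\min\Big\{L,\ \sqrt L+a+\frac L{1+\beta}\Big\}\Big).
\]
\end{corollary}
\begin{proof}
Always $K=O(L)$. Take $T=\min(\sqrt L,\beta/2)$, and let just the jobs labeled long survive, untouched. Then $p(\tau)\ge e^{-T-a}$ and
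\[
e^{-r(\tau)}\le\frac{q_2+(1-q_1)e^{-2T}}{(1-q_1)e^{-T}}\le2e^{-T}.
\]
As also $\psi\ge\ln2$, we get $K=O(T+a+L/(1+T))$. This is the upper bound.

For the lower bound, take any $T$. A job is both long and labeled long with probability $e^{-T-a}$. The remainders of all other survivors have a density of the form in $(*)$. So $\psi(u)\le2$ for $u\le T+a-1$. Among survivors labeled long, the remainder has density at least $e^{-\beta-y}$, and is stochastically at most $T$ plus a unit exponential. So $\psi\le1+\min(T,\beta)$ everywhere. Lemma~\ref{lem:K}(a) gives
\[
K\ge\max\Big\{\frac{\min(L,T+a-1)}2,\ \frac L{1+T},\ \frac L{1+\beta}\Big\},
\]
which has at least the stated order.
\end{proof}

A predictor without false alarms thus needs to find only a fraction $e^{-\sqrt L}$ of the long jobs to achieve $\Theta(\sqrt L)$. In contrast, any fixed $q_2>0$ forces $\Theta(L)$. In the experiments of \cite{small}, errors on long jobs mattered more. Those experiments concern one priority rule at load $0.9$ with a different size distribution, so there is no contradiction. They do not, however, describe the optimal policy for exponential sizes in heavy traffic, which needs few long jobs but must be able to trust them.

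\subsection{Exponential predictions}

In the exponential prediction model, a job of size $x$ is labeled long with probability $e^{-T/x}$.

\begin{corollary}
For exponential sizes, exponential predictions and the best $T$, we have $\OPT=\Theta(\sqrt L)$.
\end{corollary}
\begin{proof}
For $c=1,2$, let $\Phi_c=\int_0^\infty e^{-cx-T/x}\,dx$. Restricting the integral to $[\sqrt T,\sqrt T+1]$, and using $(c-\frac12)x+T/x\ge\sqrt{(4c-2)T}$, gives
\[
e^{-(c+1)\sqrt T-c}\le\Phi_c\le2e^{-\sqrt{(4c-2)T}}.
\]
Keeping just the jobs labeled long has $p=\Phi_1\ge e^{-2\sqrt T-1}$ and $r=\ln(\Phi_1/\Phi_2)\ge(\sqrt6-2)\sqrt T-2$. So $T=L$ gives $K=O(\sqrt L)$.

For any $T$, the jobs labeled short have remainders of the form in $(*)$, so $\psi(u)\le2$ for $u\le\sqrt T-2$. The ratio $e^{-T/(t+y)}/e^{-T/y}$ is nonincreasing in $y$. Hence testing a job labeled long for time $t$ only makes its remainder stochastically smaller. So $\psi\le\ln(1/\Phi_2)\le3\sqrt T+2$ everywhere. Lemma~\ref{lem:K}(a) gives $K=\Omega(\sqrt L)$.
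\end{proof}

\section{Conclusions}

For sizes with finite variance and many servers, the value of advice under the power of $d$ choices is determined, up to constants, by how often it can certify that a job has much work left. One well-chosen bit does this as well as the exact size does, again up to constants.

Our policy was designed for analysis. Its constants are large, and it uses the load and the joint law of size and advice. We have not analyzed shortest-queue routing with SRPT, or the particular priority rule of \cite{small}; for them we provide only the lower bound. It would be interesting to find a simple rule that attains $\Theta(K)$ for all advice without knowing the load. Sizes with infinite variance, and the number of servers needed for the limit to be accurate, are also not covered by our results.

\end{document}
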